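\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{\mathring{x}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\title{The Price of Horizon Independence\\
in Unconstrained Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McMahan (2013) solved one-dimensional unconstrained online linear
optimization for every concave benchmark, assuming the horizon $T$ is
known. For the quadratic benchmark the solution does not use $T$, and
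for standard regret the doubling trick removes $T$ at the cost of a
constant factor. We show that nothing of this kind holds in general.
There is a benchmark of at most quadratic growth against which every
horizon-independent algorithm exceeds the minimax regret by a factor
$T^{1/4-o(1)}$ infinitely often, and the exponent $1/4$ is optimal.
The gap remains polynomial if we compare with the value of a game $K$
times as long: for benchmarks of growth $|G|^p$, the exact worst-case
exponent is $\frac{p-1}{4}e^{1-\sqrt K}$.

We then find how much longer the comparison game must be for the gap
to disappear. For every concave benchmark, in every dimension and
every norm, one algorithm has regret at each time $T$ no larger than
the value of the game with $\kappa T\ln^2T+\BO(1)$ rounds, provided
$\kappa>(\ln2)^2$. For $\kappa<(\ln2)^2$ this fails already in one
dimension. Finally, among even one-dimensional benchmarks, ignoring
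the horizon is asymptotically free exactly for those that are
quadratic up to a slowly varying factor.
\end{abstract}

\section{Introduction}

A minimax algorithm is computed backwards from the last round, so it
normally has to be told when that round comes. \citet{mcmahan13}
derived minimax algorithms for an unconstrained player and a general
concave benchmark. He observed that one of them, gradient descent
with a constant learning rate, is optimal for all horizons at once,
and remarked that this is unusual. We determine how much of his
general guarantee survives when the horizon is withheld.

Let $\G$ be the unit ball of a norm $\norm{\cdot}$ on $\R^n$; in one
dimension $\G=[-1,1]$. On round $t$ the player picks $x_t\in\R^n$,
the adversary answers with $g_t\in\G$, and the player loses
$g_t\cdot x_t$. Write $G_t=g_{1:t}=\sum_{s\le t}g_s$. Given a concave
benchmark loss $L:\R^n\to\R$, the regret after $T$ rounds is
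\begin{equation}\label{eq:regret}
  \sum_{t=1}^T g_t\cdot x_t+f(G_T),\qquad\text{where } f=-L .
\end{equation}
We work with the convex function $f$, which does not depend on $T$,
and call it the benchmark. Subtracting an affine function from $f$
only translates the plays and shifts all regrets by a constant. We
therefore assume throughout that $f\ge0$, that $f(0)=0$, and that $f$
is not identically zero.

Let $V^T$ be the minimax value of \eqr{regret} when $T$ is known. An
algorithm is \emph{horizon-independent} if $x_{t+1}$ is a function of
$g_1,\dots,g_t$ alone, and we write $R^T$ for its worst-case regret
after $T$ rounds. Always $R^T\ge V^T$. The question is how close one
algorithm can come to equality for all $T$.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:measure} explains why restarting does not answer the
question and introduces two ways of measuring the loss.
Section~\ref{sec:gen} characterizes the achievable regret sequences
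by stopping times and derives the tools we need.
Section~\ref{sec:price} proves three results, collected in
Figure~\ref{fig:results}.

Section~\ref{sec:gd} is a warmup. In one dimension gradient descent
is the only algorithm that is minimax at all horizons, and an even
benchmark allows $R^T/V^T$ to approach one only if it is nearly
quadratic. Section~\ref{sec:poly} constructs a benchmark whose growth
lies between that of McMahan's examples $|G|$ and $G^2$, and for
which $R^T/V^T$ must reach $T^{1/4-o(1)}$. An explicit betting
algorithm shows that no one-dimensional benchmark of this growth is
worse. Section~\ref{sec:delay} treats all benchmarks and all norms.
Not knowing the horizon is never worse than playing about
$(\ln2)^2\,T\ln^2T$ rounds in place of $T$, and it can be that bad.
The algorithm in this last result comes from duality, and we make no
claim about its running time.

\begin{figure}
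\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|llll|}
\hline
benchmark $f$ & bound on $R^T$ & threshold & source\\
\hline
$G^2/(2\sigma)$ & $V^T$ & & \citet{mcmahan13}\\
$|G|$ & $c\,V^T$ & $c\approx1.638$ & \citet{harvey20}\\
even, nearly quadratic & $c\,V^T$ & $c=1$ & Theorem~\ref{thm:gd}\\
any $f=\BO(|G|^p)$ & $T^\theta\,V^{KT}$
  & $\theta=\frac{p-1}{4}e^{1-\sqrt K}$ & Theorem~\ref{thm:poly}\\
any $f$, any norm on $\R^n$ & $V^{\kappa T\ln^2T+C}$
  & $\kappa=(\ln2)^2$ & Theorem~\ref{thm:delay}\\
\hline
\end{tabular}
\caption{Guarantees available without the horizon, for large $T$. The
first four rows are one-dimensional. Above the threshold the bound
can be met for every benchmark in the row. Below it, some benchmark
in the row defeats every algorithm. In the last two rows we do not
decide what happens at the threshold itself.}\label{fig:results}
\end{center}
\end{figure}

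\paragraph{The Value with a Known Horizon}
Let $S_T$ be a sum of $T$ independent Rademacher variables. In one
dimension, Theorem~1 of \citet{mcmahan13} gives
\begin{equation}\label{eq:value}
  V^T=\E f(S_T).
\end{equation}
In every dimension $V^T$ is nondecreasing, since the adversary may
play zero. For real $H>0$ we write $V^H$ for $V^{\lceil H\rceil}$. We
consider deterministic players only: the losses are linear, so a
random play can be replaced by its mean.

\paragraph{Related Work}
For standard regret the horizon can be removed by the doubling
trick~\citep{cbl06}. \citet{luo14} showed that a constant-factor loss
can be unavoidable. \citet{harvey20} found the optimal constant for
two experts, using a stopped random walk for the lower bound. In our
normalization their result says that the best horizon-independent
regret for $f=|G|$ is $1.3069\ldots\sqrt T$, while
$V^T\sim\sqrt{2T/\pi}$. Unconstrained algorithms with an unknown
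horizon~\citep{mcmahan14,orabona16} use particular benchmarks that
change with time, and lose only inside a logarithm. Exact horizon
independence has been characterized for log loss in one-dimensional
exponential families~\citep{bartlett13}, and for step-size schedules
of projected gradient descent on strongly convex
losses~\citep{meunier26}. We know of no earlier polynomial separation
for a fixed benchmark, and of no optimal conversion that applies to
all benchmarks.

By duality, our results compare a stopped martingale with one run for
an independent length of time. Such comparisons are classical for
\emph{moderate} functions, those with $f(2G)=\BO(f(G))$
\citep{burkholder70,klass88}. \citet{hitczenko94} proved a decoupling
inequality in $L_p$ with a constant independent of $p$, and
\citet{jacka93} studied non-moderate functions. An example of
Talagrand, adapted by \citet{hms96}, shows that decoupling with a
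universal constant fails for general convex functions. It multiplies
Rademacher variables by growing predictable weights and continues only
while every block succeeds. Our adversaries use the same stopping
idea, with bounded gradients and with block targets chosen to reach
the exact thresholds. The upper bound of Section~\ref{sec:delay} uses
conditioning and Pinsker's inequality in the manner of
\citet{marton86}.

\section{Measuring the Cost of an Unknown Horizon}\label{sec:measure}

The benchmark for standard regret is a support function, so it is
subadditive. This is why restarting works: the regret on a sequence
is at most the sum of the regrets on its pieces. A general convex $f$
is not subadditive. For the hinge $(G-a)_+$, each piece may be worth
nothing while their sum is worth a great deal.

The most direct measure of the resulting loss is the ratio $R^T/V^T$.
A large ratio might be blamed on $V^T$ growing quickly, since then a
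small error in guessing $T$ is expensive. We therefore also compare
$R^T$ with $V^{h(T)}$, the value of a longer game. One might expect
$h(T)=KT$ to suffice for some constant $K$, but it does not.

The following calculation is only motivation; the proofs come later.
Suppose the benchmark pays $z$ when $G$ passes $a$. With a known
horizon $H$ this costs the player roughly $ze^{-a^2/2H}$. Now let the
adversary flip fair coins, and end the game as soon as $G_t$ falls
behind a path with slopes $b_t$. A game still running on round $s$
reaches the end of the path with probability roughly
$\exp(-\frac12\sum_{t\ge s}b_t^2)$. So an allowance of $V^{h(s)}$ on
round $s$ should be too small if
\[
  \sum_t b_t>a
  \qquad\text{and}\qquad
  \sum_{t\ge s}b_t^2<\frac{a^2}{h(s)}\quad\text{for all } s .
\]
For $h(s)=Ks$ the second condition permits $b_t\approx a/(t\sqrt K)$,
and the harmonic series diverges. For $h(s)=\kappa s\ln^2s$ it
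permits $b_t\approx a/(\sqrt\kappa\,t\ln t)$. The useful rounds run
from about $a$ to about $a^2$, and $\int_a^{a^2}dt/(t\ln t)=\ln2$.

\paragraph{A Penalty Interpretation}
If $L(G)=\inf_{\xs}\,G\cdot\xs+\Psi(\xs)$, then $R^T$ is the least
number such that $\sum_{t\le T}g_t\cdot(x_t-\xs)\le\Psi(\xs)+R^T$ for
all gradients and all comparators $\xs$. Both of our hard benchmarks
have the form
\begin{equation}\label{eq:hard}
  f(G)=|G|+\sum_{i\ge1}w_i\,(|G|-a_i)_+,\qquad a_i=2^{i!},
\end{equation}
for positive weights $w_i$. The corresponding $\Psi$ is a piecewise
linear softening of the feasible set $[-1,1]$. It vanishes on that
interval, and then has slope $a_1$ for a distance $w_1$, slope $a_2$
for a distance $w_2$, and so on.

\section{General Horizon-Independent Linear Optimization}
\label{sec:gen}

All martingales below start at zero, have finitely many steps, and are
defined on finite probability spaces. A martingale $(G_t)$ is
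\emph{feasible} if its increments lie in $\G$. For a convex
$F:\R^n\to\R$, let
\[
  \M F(G)=\sup\ \E F(G+g),
\]
where the supremum is over finitely supported mean-zero distributions
on $\G$. The function $\M F$ is again finite and convex. The next
theorem is a form of the usual duality between regret bounds and
martingale inequalities~\citep{abernethy09,foster18}.

\begin{theorem}\label{thm:dual}
We have $V^T=\M^Tf(0)=\sup\E f(G_T)$, with the supremum over feasible
martingales. Further, given numbers $r_1,r_2,\ldots\ge0$, some
horizon-independent algorithm has $R^T\le r_T$ for all $T$ if and only
if
\begin{equation}\label{eq:dual}
  \E f(G_\tau)\le\E\,r_\tau
\end{equation}
for every feasible martingale and every stopping time $\tau\ge1$.
\end{theorem}

\begin{proof}
Against a feasible martingale, any player's loss up to a stopping time
has mean zero. This proves $V^T\ge\sup\E f(G_T)=\M^Tf(0)$ and the
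necessity of \eqr{dual}.

For the converses, note that $\M F(G)$ is the value at $0$ of the
concave envelope of $g\mapsto F(G+g)$ on $\G$. Since $0$ is interior
to $\G$, the envelope has a supergradient $-x$ there, and so
\begin{equation}\label{eq:step}
  g\cdot x+F(G+g)\le\M F(G)\qquad\text{for all } g\in\G .
\end{equation}
Playing these points gives $V^T\le\M^Tf(0)$. Next fix $H$ and define
\[
  W_H=f-r_H,\qquad
  W_t=\max\{f-r_t,\ \M W_{t+1}\}\quad(1\le t<H),\qquad
  W_0=\M W_1 .
\]
Choose nearly optimal distributions in this recursion, and stop at the
first $t\ge1$ with $W_t(G_t)=f(G_t)-r_t$. Then \eqr{dual} shows
$W_0(0)\le0$. Using \eqr{step} with $F=W_t$ on round $t$ therefore
gives $R^T\le r_T$ for all $T\le H$. Let this algorithm play zero
after round $H$.

Since $f\ge0$ and $g_t\in\G$ is arbitrary, the bound $R^t\le r_t$
forces $\norm{x_t}_*\le r_t+\sum_{s<t}\norm{x_s}_*$ in the dual norm.
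Thus the play after each history is bounded uniformly in $H$. By
Tychonoff's theorem these algorithms have a cluster point under
pointwise convergence, and it has $R^T\le r_T$ for all $T$.
\end{proof}

Both of our main lower bounds use one kind of stopping time.

\begin{corollary}\label{cor:blocks}
In one dimension, fix integers $0=t_0<t_1<\dots<t_m$ and targets
$0\le b_j\le t_j-t_{j-1}$, and let
$\pi_j=\Pr(S_{t_j-t_{j-1}}\ge b_j)$. For every horizon-independent
algorithm there is a $k$ with
\[
  R^{t_k}\ge\frac{f(b_{1:m})}{m}\prod_{j=k}^m\pi_j .
\]
\end{corollary}

\begin{proof}
Play Rademacher gradients. Stop at the first $t_j$ with
$G_{t_j}-G_{t_{j-1}}<b_j$, or at $t_m$ if there is none. Since $f$ is
nonnegative, and nondecreasing on $[0,\infty)$, \eqr{dual} gives
\[
  f(b_{1:m})\prod_{j=1}^m\pi_j\le\E f(G_\tau)\le\E R^\tau
  \le\sum_{k=1}^mR^{t_k}\prod_{j<k}\pi_j .
\]
Take the largest term on the right.
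\end{proof}

\paragraph{Estimates for the value}
We need the following standard lower bounds.

\begin{lemma}\label{lem:tail}
For each $\delta>0$ there is an $\eta\in(0,1)$ such that, for all
$m\ge1$ and $0\le b\le\eta m$,
\[
  \Pr(S_m\ge b)\ge\eta\,e^{-(1+\delta)b^2/2m}
  \qquad\text{and}\qquad
  \E(S_m-b)_+\ge\eta\sqrt m\,e^{-(1+\delta)b^2/2m}.
\]
\end{lemma}

\begin{proof}
Kolmogorov's lower exponential bound~\citep[Lemma~8.1]{lt91} gives
$A,\eps>0$ such that $\Pr(S_m\ge b)\ge e^{-(1+\delta)b^2/2m}$ whenever
$A\sqrt m\le b\le\eps m$. For $b\le\min\{A\sqrt m,m\}$ the probability
is bounded away from zero, by the central limit theorem. This proves
the first bound. For the second, take $(1+\delta')^2=1+\delta$, and
let $\eta'$ be the constant in the first bound for $\delta'$. Apply
that bound at $b'=b+\eta'\sqrt m/2$, noting that
$b'^2\le(1+\delta')b^2+(1+1/\delta')m$.
\end{proof}

In the other direction, consider the benchmark of \eqr{hard}, with
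$a=a_i$ and an integer $H\le a^2$. The hinges beyond $a$ contribute
nothing to \eqr{value}, since $a_{i+1}\ge a^2$. Using $\E|S_H|\le a$
and $\E(|S_H|-a)_+\le\int_a^\infty2e^{-x^2/2H}dx$, we obtain
\begin{equation}\label{eq:hardvalue}
  V^H\le a\Big(1+\sum_{l<i}w_l\Big)+2a\,w_i\,e^{-a^2/2H}.
\end{equation}
Finally, in any norm, one long step can be traded for many short ones.
The proof is the familiar symmetrization argument~\citep{rst10}.

\begin{lemma}\label{lem:stretch}
If $m\ge1$ is an integer and a martingale $(M_t)$ has increments of
norm at most $\sqrt{m/12}$, then $\E f(M_N)\le V^{mN}$.
\end{lemma}

\begin{proof}
By H\"older's inequality and $\E S_m^4\le3m^2$, the number
$\rho=\E|S_m|$ is at least $\sqrt{m/3}$. Let $d$ have mean zero and
norm at most $\sqrt{m/12}$, and let $d'$ be an independent copy. Then
$d-d'$ is symmetric and lies in $\rho\,\G$. For convex $F$, two
applications of Jensen's inequality give
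\begin{align*}
  \E F(G+d)\le\E F(G+d-d')
  &\le\max_{g\in\G}\E F(G+\rho S_1g)\\
  &\le\max_{g\in\G}\E F(G+S_mg)\le\M^mF(G).
\end{align*}
Apply this conditionally to each increment, starting from the last.
\end{proof}

\paragraph{A betting algorithm for a single hinge}
The next algorithm starts a new bettor on each round, a device known
from adaptive regret~\citep{hazan09}. Each bettor uses McMahan's
algorithm for an exponential benchmark, but with a decreasing rate.

\begin{lemma}\label{lem:hinge}
Let $\lambda_1\ge\dots\ge\lambda_N>0$. Put
$\Lambda_s=\sum_{t=s}^N\lambda_t^2$ and
$d_s=1/\lambda_s-1/\lambda_{s-1}$, where $1/\lambda_0=0$. For the
benchmark $(G-\lambda_{1:N})_+$, one algorithm achieves
\[
  R^T\le\sum_{s=1}^Td_s\,e^{-\Lambda_s/2}
  \qquad\text{for all } T\le N .
\]
\end{lemma}

\begin{proof}
Bettor $s$ enters on round $s$ with wealth $d_se^{-\Lambda_s/2}$. On
round $t\ge s$ it plays $-\tanh\lambda_t$ times its current wealth,
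and the algorithm plays the sum of these bets. For $|g|\le1$,
\[
  1+g\tanh\lambda\ \ge\ e^{\lambda g}/\cosh\lambda
  \ \ge\ e^{\lambda g-\lambda^2/2}.
\]
Hence after round $T$ bettor $s$ has wealth at least
$d_se^{y_s}\ge d_s(y_s)_+$, where
$y_s=\sum_{t=s}^T\lambda_tg_t-\Lambda_s$. Since $d_{1:t}=1/\lambda_t$,
we have $\sum_{s\le T}d_sy_s\ge G_T-\lambda_{1:N}$. The total wealth
thus covers the benchmark, and the regret is at most the total
initial wealth of the bettors who have entered.
\end{proof}

\section{Determining the Price of Horizon Independence}
\label{sec:price}

We begin with the benchmarks for which there is nothing to pay, and
then turn to the two hard instances.

\subsection{Only nearly quadratic benchmarks are free}\label{sec:gd}

Call an even benchmark \emph{nearly quadratic} if it is regularly
varying of index two, that is, if $f(yG)/f(G)\to y^2$ as $G\to\infty$
for every $y>0$.

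\begin{theorem}\label{thm:gd}
Consider the one-dimensional game.
\begin{enumerate}
\item[(a)] If an algorithm has $R^T=V^T$ for all $T$, then on
gradients in $\{-1,1\}$ it is gradient descent with a constant
learning rate.
\item[(b)] If $f$ is even, the infimum of $\limsup_TR^T/V^T$ over
horizon-independent algorithms equals one if and only if $f$ is nearly
quadratic.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqr{value} the regret averages to $V^T$ over sign sequences,
so it equals $V^T$ on each of them. Comparing rounds $t$ and $t+1$,
\[
  gx_{t+1}+f(G_t+g)-f(G_t)=V^{t+1}-V^t\qquad\text{for } g=\pm1 .
\]
Adding the two equations shows that the second difference of $f$ at an
integer depends only on its parity. Subtracting them gives
$x_{t+1}=\frac12(f(G_t-1)-f(G_t+1))$, which is therefore a fixed
nonincreasing affine function of $G_t$.

(b) The algorithm for nearly quadratic $f$ is in
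Appendix~\ref{ap:quad}. Conversely, suppose the infimum is one. Let
\[
  D_m(G)=\E f(G+S_m)-f(G),\qquad
  \bar D_m=\E D_m(S_{2m})=V^{3m}-V^{2m}.
\]
Play Rademacher gradients, stopping at time $3m$ if
$D_m(G_{2m})>\bar D_m$ and at time $2m$ otherwise. If
$R^T\le(1+\eps)V^T$ for large $T$, then \eqr{dual} gives
$\E(D_m(S_{2m})-\bar D_m)_+\le\eps V^{3m}$ for large $m$. As $\eps$ is
arbitrary,
\begin{equation}\label{eq:flat}
  \E|D_m(S_{2m})-\bar D_m|=o(V^{3m}).
\end{equation}
In particular some $|G|\le\sqrt m$ has $\bar D_m\le D_m(G)+o(V^{3m})$.
The function $\E f(\,\cdot+S_m)$ is even, convex and nonnegative, so
for this $G$,
\[
  V^{2m}\ge\Pr(|S_m|\ge\sqrt m)\,\E f(G+S_m)
  \ge\Pr(|S_m|\ge\sqrt m)\,D_m(G).
\]
The probability is bounded away from zero, and we conclude that
$V^{3m}=\BO(V^{2m})$.

Iterate this bound and use $f(\sqrt H)=\BO(V^H)$. For large $m$, the
convex functions $f_m(y)=f(y\sqrt m)/V^{2m}$ are then bounded by one
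polynomial, so they are precompact for locally uniform convergence.
Let $F$ be any limit point and $Z$ a standard normal variable. The
polynomial bound lets us pass to the limit in expectations. Thus
$\E F(\sqrt2Z)=1$, and by \eqr{flat} the function $\E F(y+Z)-F(y)$ is
constant. Taking Fourier transforms of tempered distributions,
$(e^{-\xi^2/2}-1)\hat F$ is supported at the origin, so $F$ is a
polynomial. If its degree is $d\ge2$, then $\E F(y+Z)-F(y)$ has degree
$d-2$. Since $F$ is even and $F(0)=0$, the only possibility is
$F(y)=y^2/2$. So $f_m(y)\to y^2/2$ locally uniformly, and $f$ is
nearly quadratic.
\end{proof}

\subsection{Knowing the horizon can be worth a polynomial factor}
\label{sec:poly}

For even moderate $f$, the inequalities of \citet{burkholder70} and
Theorem~\ref{thm:dual} give $R^T=\BO(V^T)$. Polynomial growth alone
gives much less.

\begin{theorem}\label{thm:poly}
Consider the one-dimensional game. Let $p>1$ and $K\ge1$, and put
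\[
  \theta^*=\frac{p-1}{4}\,e^{1-\sqrt K}.
\]
\begin{enumerate}
\item[(a)] The benchmark of \eqr{hard} with $w_i=a_i^{p-1}$ is
$\BO(|G|^p)$ as $|G|\to\infty$. For $0\le\theta<\theta^*$, every
horizon-independent algorithm for it has $R^T\ge T^\theta V^{KT}$ for
infinitely many $T$.
\item[(b)] For every benchmark that is $\BO(|G|^p)$ and every
$\theta>\theta^*$, some horizon-independent algorithm has
$R^T\le T^\theta V^{KT}$ for all large $T$.
\end{enumerate}
\end{theorem}

With $p=2$ and $K=1$ we get $\theta^*=1/4$. The benchmark in (a) does
not depend on $K$, so it stays polynomially out of reach however large
a constant we allow.

The adversary and the player will use the same profile,
\[
  v(u)=\min\Big\{\frac12,\frac1u\Big\},\qquad
  \phi(u)=\int_u^\infty v^2=
  \begin{cases}1-u/4,&u\le2,\\ 1/u,&u\ge2.\end{cases}
\]
Note that $\phi(u)\le\min\{1,1/u\}$ and that $\phi$ is
$\frac14$-Lipschitz. For a hinge at a large integer $a$, set
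\[
  \psi=(p-1)\ln a,\qquad \ell=\frac{a^2}{2K\psi}.
\]
We measure time as $T=u\ell$, so that $a^2/(2KT)=\psi/u$. For $U\ge2$,
\begin{equation}\label{eq:reach}
  \sqrt{2\psi\ell}\int_0^Uv
  =\frac{a}{\sqrt K}\Big(1+\ln\frac U2\Big).
\end{equation}
This equals $a$ at $U^*=2e^{\sqrt K-1}$, and $2\theta^*=(p-1)/U^*$.
In the two proofs, $o(1)$ refers to $a\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
The growth bound holds because
$\sum_{a_i<|G|}a_i^{p-1}=\BO(|G|^{p-1})$. Choose $U>U^*$ and an
integer $m$ such that
\[
  (p-1)\Big(\frac1U-\frac U{4m}\Big)>2\theta .
\]
Let $a=a_i$ and $u_j=jU/m$. We apply Corollary~\ref{cor:blocks} with
\[
  t_j=\lfloor u_j\ell\rfloor,\qquad
  b_j=\sqrt{2\psi\ell}\int_{u_{j-1}}^{u_j}v .
\]
By \eqr{reach}, $b_{1:m}/a$ is a constant greater than one, so
$f(b_{1:m})=\Omega(a^p)$. Each $b_j$ is $o(t_j-t_{j-1})$, and the
Cauchy--Schwarz inequality gives
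\[
  \frac{b_j^2}{2(t_j-t_{j-1})}
  \le(1+o(1))\,\psi\int_{u_{j-1}}^{u_j}v^2 .
\]
Using Lemma~\ref{lem:tail} with arbitrarily small $\delta$, we find a
$k$ with
\[
  R^{t_k}\ge a^p\exp\big(-\psi\,(\phi(u_{k-1})-1/U+o(1))\big).
\]
On the other hand $\lceil Kt_k\rceil\le a^2$ and
$1+\sum_{l<i}w_l=a^{o(1)}$, so \eqr{hardvalue} gives
\[
  V^{Kt_k}\le a^p\exp\big(-\psi\,(\min\{1,1/u_k\}-o(1))\big).
\]
Since $\phi(u_{k-1})\le\min\{1,1/u_k\}+U/(4m)$, for large $i$ we have
\[
  \frac{R^{t_k}}{V^{Kt_k}}
  \ge\exp\Big(\psi\Big(\frac1U-\frac U{4m}-o(1)\Big)\Big)
  \ge a^{2\theta}\ge t_k^\theta .
\]
These times tend to infinity with $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Take $U=U^*$, and fix $\delta\in(0,1)$ with
$(p-1)(1/U+4\delta)<2\theta$. Let $V_a^T=\E(S_T-a)_+$, and let $\eta$
come from Lemma~\ref{lem:tail}. We first show that, for all large $a$,
the hinge $(G-a)_+$ has a horizon-independent algorithm with
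\begin{equation}\label{eq:onehinge}
  R_a^T\le T^\theta\Big(\eta^{-1}V_a^{KT}
  +\sqrt T\,a^{-(p-1)(1+\delta)}\Big)\qquad\text{for all } T .
\end{equation}
Put $N_0=\lfloor a^2/\ln^3a\rfloor$ and $N=\lfloor U\ell\rfloor$, and
define
\[
  \lambda_t=
  \begin{cases}
    \delta a/N_0,&t\le N_0,\\
    (1-\delta)\sqrt{2\psi/\ell}\;v(t/\ell),&N_0<t\le N.
  \end{cases}
\]
For large $a$ this sequence is nonincreasing, and $\lambda_{1:N}\le a$
by \eqr{reach}. Use Lemma~\ref{lem:hinge} for the first $N$ rounds.
Then start projected gradient descent on $[-1,0]$ with step sizes
$1,1/\sqrt2,1/\sqrt3,\dots$. Its regret against $(G_T-G_N)_+$ is at
most $2\sqrt T$~\citep{zinkevich03}, and
$(G_T-a)_+\le(G_N-a)_++(G_T-G_N)_+$.

For $T\le N_0$ only the first bettor has any wealth. It starts with at
most $(a/\delta)\exp(-\frac12\delta^2\ln^3a)$, which is smaller than
any fixed power of $a$. This proves \eqr{onehinge} for these $T$.

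For $T=u\ell>N_0$, let $q=1$ if $u\le2$, and $q=1/\min\{u,U\}$ if
$u>2$. We claim that
\begin{equation}\label{eq:q}
  R_a^T\le\sqrt T\exp\big(-\psi\,(q-1/U-3\delta)\big).
\end{equation}
Suppose first that $T\le N$. We have $d_s\ne0$ only for $s=1$, for
$s=N_0+1$, and for $s>2\ell$. For $s>N_0$, comparison with an integral
gives $\Lambda_s/2\ge(1-\delta)^2\psi\,(\phi(s/\ell)-1/U)$. As
$N_0=o(\ell)$ and $\Lambda_1\ge\Lambda_{N_0+1}$, every $s\le T$ with
$d_s\ne0$ satisfies
\[
  \Lambda_s/2\ge\psi\,(q-1/U-2\delta-o(1)).
\]
Also $d_{1:T}\le1/\lambda_N=\BO(a/\ln a)\le\sqrt T\,e^{o(\psi)}$, so
Lemma~\ref{lem:hinge} gives \eqr{q}. If instead $T>N$, then $q=1/U$
and $R_a^T\le1/\lambda_N+2\sqrt T\le3\sqrt T$, which again gives
\eqr{q}.

Since $T>N_0=a^{2-o(1)}$, our choice of $\delta$ turns \eqr{q} into
$R_a^T\le T^\theta\sqrt T\,e^{-\psi(q+\delta)}$. When $u\le2$ this is
the second term of \eqr{onehinge}. When $u>2$ it is at most the first
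term, because Lemma~\ref{lem:tail} gives
$V_a^{KT}\ge\eta\sqrt T\,e^{-(1+\delta)\psi/u}$ and
$(1+\delta)/u\le q+\delta$. This proves \eqr{onehinge}.

Now consider a general $f$. Replacing it by its linear interpolation
at the integers can only increase it, and leaves \eqr{value}
unchanged. So we may assume
\[
  f(G)=\sum_{a=0}^\infty
  \big(c_a^+(G-a)_++c_a^-(-G-a)_+\big),\qquad c_a^\pm\ge0 .
\]
Here $\sum_{a\le A}c_a^\pm\le f(\pm2A)/A=\BO(A^{p-1})$, and dyadic
grouping gives $\sum_{a\ge1}c_a^\pm a^{-(p-1)(1+\delta)}<\infty$. Play
the same linear combination of the hinge algorithms and their mirror
images, using gradient descent alone for the finitely many small $a$.
The sum converges on each round: for large $a$ only the first bettor
is active, and its wealth decays faster than any power of $a$. Summing
\eqr{onehinge} yields $R^T=\BO(T^\theta(V^{KT}+\sqrt T))$. Since $f$
is not identically zero, $V^{KT}=\Omega(\sqrt T)$. Starting from a
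slightly smaller $\theta$ absorbs the constant.
\end{proof}

\subsection{The optimal lengthening for all benchmarks and all norms}
\label{sec:delay}

No constant lengthening of the game suffices, so we now let the factor
grow with $T$. A single rate then serves every benchmark and every
norm, and one dimension is already the worst case.

\begin{theorem}\label{thm:delay}
The following hold.
\begin{enumerate}
\item[(a)] Consider the one-dimensional benchmark of \eqr{hard} with
$w_i=e^{a_i}$. For $0<\kappa<(\ln2)^2$ there is a $c>0$ such that
every horizon-independent algorithm has
\[
  R^T\ge\exp(T^c)\,V^{\kappa T\ln^2T}
  \qquad\text{for infinitely many } T .
\]
\item[(b)] For $\kappa>(\ln2)^2$ there is a constant $C$, depending
only on $\kappa$, such that for every $n$, every norm on $\R^n$ and
every benchmark, some horizon-independent algorithm has
\[
  R^T\le V^{\kappa T\ln^2T+C}\qquad\text{for all } T\ge1 .
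\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:delay}(a)]
Choose $\gamma$ with $1/\ln2<\gamma<1/\sqrt\kappa$, and then
$\delta\in(0,1/2)$ with
\[
  \gamma\ln(2-\delta)>(1+\delta)^2
  \qquad\text{and}\qquad
  (1+\delta)^2\gamma^2\kappa<1-2\delta .
\]
Let $a=a_i$ be large. For $j\ge1$ put
$t_j=\lfloor a(1+\delta)^{j-1}\rfloor$, and let $m=\BO(\ln a)$ be the
last index with $t_m\le a^{2-\delta}$. We use the targets
\[
  b_1=0,\qquad
  b_j=\gamma a\,\frac{t_j-t_{j-1}}{t_j\ln t_j}\quad(2\le j\le m).
\]
Since $t_j/t_{j-1}=1+\delta+o(1)$ for $j\ge2$,
\[
  b_{1:m}\ge(1-o(1))\frac{\gamma a}{1+\delta}
  \int_{t_1}^{t_m}\frac{dt}{t\ln t}\ge(1+\delta)a ,
\]
and so $f(b_{1:m})\ge\delta ae^a$. Let
$J_k=a^2/(2\kappa t_k\ln^2t_k)$. For $j\ge2$ we have
$(t_j-t_{j-1})/t_j^2\le1/t_{j-1}-1/t_j$, and telescoping gives, for
every $k\ge1$,
\[
  \sum_{j=k}^m\frac{b_j^2}{2(t_j-t_{j-1})}
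  \le(1+\delta+o(1))\,\gamma^2\kappa J_k .
\]
Lemma~\ref{lem:tail} applies to each block, because
$b_j/(t_j-t_{j-1})\le\gamma/\ln a$. As $\eta^m=a^{-\BO(1)}$,
Corollary~\ref{cor:blocks} produces a $k$ with
\[
  R^{t_k}\ge a^{-\BO(1)}\exp\big(a-(1-2\delta)J_k\big).
\]
The horizon $H=\lceil\kappa t_k\ln^2t_k\rceil$ lies in $[a,a^2]$, and
$1+\sum_{l<i}w_l\le e^{a/2}$. Hence \eqr{hardvalue} gives
\[
  V^H\le3a\,e^{a-a^2/2H}\le3a\exp\big(a-(1-\delta)J_k\big).
\]
Finally $J_k\ge a^{\delta-o(1)}$, so
$R^{t_k}/V^H\ge\exp(a^{\delta/2})\ge\exp(t_k^{\delta/4})$ for large
$i$.
\end{proof}

In higher dimensions a convex function need not be a combination of
hinges, so the upper bound requires a different argument. We condition
the adversary on reaching a level of $f$ too early. The conditioned
walk is a martingale plus a drift. The martingale is too short to
reach that level, and relative entropy shows that the drift is too
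small unless the event was very unlikely.

\begin{proof}[Proof of Theorem~\ref{thm:delay}(b)]
Fix $\delta>0$ such that $\gamma=(1+2\delta)/\sqrt\kappa$ satisfies
\begin{equation}\label{eq:gamma}
  \delta+\gamma\ln2<1 .
\end{equation}
Let $\eta$ come from Lemma~\ref{lem:tail}, and put
\[
  B=2+\frac1{1-2^{-\delta}},\qquad
  h(t)=\lceil\kappa t\ln^2t+C\rceil,\qquad r_t=V^{h(t)} .
\]
In this proof $o(1)$ denotes a quantity that tends to zero as
$C\to\infty$, at a rate depending only on $\kappa$ and $\delta$. For
example, $\sup_t t/h(t)=o(1)$.

We verify \eqr{dual}. Take a feasible martingale with filtration
$(\F_t)$ and a stopping time $\tau\ge1$, and set $g_t=0$ for all
$t>\tau$. For $z\in\{2^j:j\in\mathbb Z\}$, let
\[
  E_z=\{\,z\le f(G_\tau)<2z\ \text{ and }\ r_\tau<4z\,\}.
\]
It suffices to show that, once $C$ is large enough,
\begin{equation}\label{eq:level}
  \Pr(E_z)\le\frac1B\,
  \E\min\Big\{1,\frac{r_\tau}{4z}\Big\}^{1+\delta}
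  \qquad\text{for every } z .
\end{equation}
Indeed, $f(G_\tau)\le r_\tau/2$ outside the events $E_z$. Summing two
geometric series gives $\sum_zz\min\{1,y/z\}^{1+\delta}\le By$ for
$y\ge0$. So \eqr{level} implies
\[
  \E f(G_\tau)\le\tfrac12\E r_\tau+\sum_z2z\Pr(E_z)\le\E r_\tau .
\]

Suppose, then, that \eqr{level} fails for some $z$. In particular
$\Pr(E_z)>0$.

\emph{The distance to level $z$.} Let $a=\min\{\norm x:f(x)\ge z\}>0$,
attained at $ag^*$ with $\norm{g^*}=1$. By convexity
$f(yg^*)\ge zy/a$ for $y\ge a$. Using the feasible martingale
$S_tg^*$, and $\E(S_m)_+\ge\frac12\sqrt{m/3}$, we get
\begin{equation}\label{eq:ray}
  r_s\ge z\Pr(S_{h(s)}\ge a)
  \qquad\text{and}\qquad
  r_s\ge z\Big(\frac{\sqrt{h(s)/3}}{2a}-1\Big).
\end{equation}
Thus $r_s\to\infty$. Let $N$ be the last round with $r_N<4z$. On $E_z$
we have $\tau\le N$, so $E_z\in\F_N$. The second bound in \eqr{ray}
gives $h(N)<300a^2$. Consequently
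\[
  1/a=o(1)\qquad\text{and}\qquad N=o(a^2).
\]
Let $Q=\Pr(\,\cdot\mid E_z)$, and define
\[
  \mu_t=\E_Q[g_t\mid\F_{t-1}],\qquad
  b_t=\E_Q\norm{\mu_t}\le1,\qquad
  M=G_N-\mu_{1:N}.
\]

\emph{The drift must cover the distance.} Under $Q$, the vector $M$ is
the endpoint of a martingale with $N$ increments of norm at most $2$.
Let $m=\lfloor h(N)/N\rfloor$ and $\eps=(48/m)^{1/4}=o(1)$. By
convexity and Lemma~\ref{lem:stretch},
\[
  \E_Qf(M/\eps)\le\eps\,\E_Qf(M/\eps^2)\le\eps V^{mN}
  \le\eps r_N<4\eps z .
\]
So $f(M/\eps)<z$ with $Q$-probability at least $1-4\eps$. Now $G_N$ is
a convex combination of $M/\eps$ and $\mu_{1:N}/(1-\eps)$, and
$f(G_N)\ge z$ under $Q$. Whenever $f(M/\eps)<z$, it follows that
$\norm{\mu_{1:N}}\ge(1-\eps)a$. Hence
\begin{equation}\label{eq:driftlow}
  b_{1:N}\ge(1-o(1))\,a .
\end{equation}

\emph{Relative entropy bounds the drift.} Let
$Z_t=\Pr(E_z\mid\F_t)$. Given $\F_{t-1}$, the density of $Q$ on $\F_t$
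is $Z_t/Z_{t-1}$. The increment $g_t$ has norm at most one, and it has
mean zero under the original law. Pinsker's inequality therefore
gives, $Q$-almost surely,
\[
  \norm{\mu_t}^2
  \le\E\big[\,|Z_t/Z_{t-1}-1|\ \big|\ \F_{t-1}\big]^2
  \le2\,\E_Q\big[\ln(Z_t/Z_{t-1})\mid\F_{t-1}\big].
\]
Sum from $s$ to $N$, and use $Z_N=1$ under $Q$. By Jensen's
inequality,
\[
  \frac12\sum_{t=s}^Nb_t^2
  \le\ln\E_Q\frac1{Z_{s-1}}
  =\ln\frac{\Pr(Z_{s-1}>0)}{\Pr(E_z)}
  \le\ln\Big(1+\frac{\Pr(\tau\ge s)}{\Pr(E_z)}\Big).
\]
The last step holds because $Z_{s-1}$ is the indicator of $E_z$ on
$\{\tau<s\}$.

Let $s_0=\lceil\delta a\rceil$ and $s_0\le s\le N$. For large $C$ we
have $a\le\eta h(s)$, so \eqr{ray} and Lemma~\ref{lem:tail} give
$r_s\ge\eta z\exp(-(1+\delta)a^2/2h(s))$. Since $r_s<4z$ and $r$ is
nondecreasing, the failure of \eqr{level} implies
$\Pr(\tau\ge s)/\Pr(E_z)<B(4z/r_s)^{1+\delta}$. Altogether,
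\begin{equation}\label{eq:energy}
  \sum_{t=s}^Nb_t^2\le\frac{(1+\delta)^2a^2}{\kappa s\ln^2s}+D^2
  \qquad(s_0\le s\le N),
\end{equation}
where $D^2=2\ln(1+B(4/\eta)^{1+\delta})$ depends only on $\delta$.

\emph{The two bounds are incompatible.} Let $N'=\lfloor a^2\rfloor$,
and define the nonincreasing sequence
\[
  \lambda_t=\frac{\gamma a}{t\ln t}
  +\frac{D}{\sqrt N}\,\mathbf 1\{t\le2N\}
  \qquad(s_0\le t\le N').
\]
As $C\to\infty$, both $s_0$ and $N'/N$ tend to infinity. So, uniformly
for $s_0\le s\le N$,
\[
  \sum_{t=s}^{N'}\lambda_t^2
  \ge(1-o(1))\frac{\gamma^2a^2}{s\ln^2s}+D^2 .
\]
We have $b_t=0$ for $t>N$. By \eqr{energy}, for large $C$ it follows
that $\sum_{t=s}^{N'}b_t^2\le\sum_{t=s}^{N'}\lambda_t^2$ for all
$s_0\le s\le N'$. Multiply this by $1/\lambda_s-1/\lambda_{s-1}\ge0$,
with $1/\lambda_{s_0-1}=0$, and sum over $s$. The result is
$\sum_tb_t^2/\lambda_t\le\sum_t\lambda_t$, with both sums over
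$s_0\le t\le N'$. The Cauchy--Schwarz inequality then gives
$\sum_tb_t\le\sum_t\lambda_t$ over the same range. The rounds before
$s_0$ contribute at most $\delta a$, so
\[
  b_{1:N}\le\delta a+\gamma a\sum_{t=s_0}^{N'}\frac1{t\ln t}+2D\sqrt N
  =(\delta+\gamma\ln2+o(1))\,a .
\]
For large $C$ this contradicts \eqr{gamma} and \eqr{driftlow}. Hence
\eqr{level} holds, and Theorem~\ref{thm:dual} supplies the algorithm.
\end{proof}

\paragraph{A consequence for stopped random walks}
Let $S'$ be an independent copy of the simple random walk $S$. By
\eqr{value} and Theorem~\ref{thm:dual}, Theorem~\ref{thm:delay}
implies that
\[
  \E F(S_\tau)\le
  \E F\big(S'_{\lceil\kappa\tau\ln^2\tau+C\rceil}\big)
\]
for every convex $F:\R\to\R$ and every bounded stopping time
$\tau\ge1$ of $S$, when $\kappa>(\ln2)^2$ and $C=C(\kappa)$. No
constant $C$ works when $\kappa<(\ln2)^2$. For quadratic $F$, Wald's
identity gives equality with $S'_\tau$ on the right, and this is the
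dual form of McMahan's observation about gradient descent.

\appendix
\section{An Algorithm for Nearly Quadratic Benchmarks}\label{ap:quad}

We complete the proof of Theorem~\ref{thm:gd}(b). Let $f$ be even and
nearly quadratic. We use the following facts about regular
variation~\citep[Sections~1.3 and~1.5]{bgt87}. There are positive
numbers $\alpha_t\sim f(\sqrt t)/t$ such that
\[
  \alpha_{t+1}/\alpha_t=1+o(1/t)
  \qquad\text{and}\qquad
  \alpha_{1:T}\sim T\alpha_T .
\]
Moreover $f(y\sqrt t)/f(\sqrt t)$ tends to $y^2$ locally uniformly,
and for large $t$ it is at most $2|y|^3$ for all $|y|\ge1$. So for
each $\eps>0$ and all large $t$,
\begin{equation}\label{eq:potter}
  |f(G)-\alpha_tG^2|\le\eps\alpha_t\,(t+G^4/t)
  \qquad\text{for all } G .
\end{equation}
By \eqr{value}, this implies $V^T\sim T\alpha_T$.

Fix $\eps$, let $\Phi_t(G)=\alpha_t(G^2+\eps G^4/t)$, and play
\[
  x_{t+1}=\tfrac12\big(\Phi_{t+1}(G_t-1)-\Phi_{t+1}(G_t+1)\big).
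\]
This is $-2\alpha_{t+1}G_t$ plus a cubic correction. Since
$\Phi_{t+1}$ is convex, for every $g\in[-1,1]$ we have
\[
  gx_{t+1}+\Phi_{t+1}(G_t+g)
  \le\alpha_{t+1}\Big(G_t^2+1+\eps\,\frac{G_t^4+6G_t^2+1}{t+1}\Big).
\]
With $y=G_t^2/t$, the right side exceeds $\Phi_t(G_t)$ by
\[
  \alpha_t\big(1+o(1)+(6\eps+o(1))\,y-(\eps-o(1))\,y^2\big),
\]
where the $o(1)$ terms do not depend on $y$. Since $6y-y^2\le9$, this
is at most $(1+10\eps)\alpha_t$ for large $t$. The finitely many
earlier rounds contribute a bounded amount. Summing over rounds, and
using $f\le\Phi_T+\eps T\alpha_T$ from \eqr{potter}, we obtain
\[
  R^T\le(1+11\eps+o(1))\,T\alpha_T=(1+11\eps+o(1))\,V^T .
\]
As $\eps$ is arbitrary, the infimum in Theorem~\ref{thm:gd}(b) is one.
\qed

\end{document}
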